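# Identification of very simple grammars from positive data in time polynomial in the alphabet size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yokomori's algorithm for identifying very simple grammars from positive data has update time $O(\max\{N^{k+1},k^3\})$, where $k$ is the size of the alphabet and $N$ is the total length of the data. He asked whether the dependence on $k$ can be made polynomial.

We prove that a very simple language can be reconstructed in polynomial time from any finite subset whose Parikh vectors span those of the language. This gives a consistent and conservative identification algorithm with update time $N^{O(1)}$, where the exponent does not depend on $k$, and with at most $2k-1$ errors of prediction. It converges to a very simple grammar, but an intermediate conjecture may be a system of linear equations on letter counts.

Some such relaxation is necessary. If every conjecture must be a very simple grammar, then $\Omega(2^kk^{-1/2}\log n)$ errors are unavoidable for targets of size $n\ge 10k$. In that setting we achieve $O(k2^k\log n)$ errors with update time $f(k)N^{O(1)}$.

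*Keywords:* Very simple grammars; Positive data; Errors of prediction; Parikh vectors

## 1. Introduction

In Gold's model of identification in the limit [6], a learner reads examples forever, so its total running time is not a useful measure of efficiency. Pitt [9] proposed to bound two other quantities: the time spent on each example, and the number of examples that the current conjecture gets wrong. The latter are called *implicit errors of prediction*. See [4] for a survey of such criteria.

Yokomori [14] studied this criterion for *very simple grammars*, the grammars in Greibach normal form in which each terminal begins exactly one rule. They generate nonregular languages such as sets of well-sorted terms in prefix notation. Let $k$ be the number of terminals, $n$ the size of the target grammar, and $N$ the total length of the data. The main theorem of [14] (Theorem 19; see also the erratum [15]) states that an algorithm *IA* identifies these grammars with update time $O(\max\{N^{k+1},k^3\})$ and $O(n)$ errors. This time is polynomial only for a fixed alphabet, and the paper closes by asking for an algorithm that is polynomial in $k$ too.

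Yoshinaka [16] extended consistent and conservative identification to right-unique simple grammars, again in polynomial time for a fixed alphabet. He later examined several efficiency criteria for very simple grammars and gave an efficient algorithm whose conjectures may be inconsistent with the data [17].

We answer Yokomori's question. The answer depends on what the learner may conjecture before it converges. Call an algorithm *proper* if all its conjectures are very simple grammars. The table compares *IA* with our algorithms *SA* and *PA*. All three are consistent and converge to a very simple grammar.

| Algorithm | Proper | Conservative | Update time | Errors |
|---|---|---|---|---|
| *IA* [14] | yes | yes | $N^{O(k)}$ | stated as $O(n)$; see Theorem 16 |
| *SA* (Theorem 11) | no | yes | $N^{O(1)}$ | at most $2k-1$ |
| *PA* (Theorem 14) | yes | no | $f(k)N^{O(1)}$ | $O(k2^k\log n)$ |

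Theorem 11 is the main result. The only extra conjectures that *SA* uses are linear conditions on letter counts, and its error bound is optimal up to a factor of about two. Theorem 14 keeps exactly the definition of identification used in [14]. It removes $k$ from the exponent of $N$, and for each fixed alphabet it makes $O(\log n)$ errors.

Two lower bounds show that the remaining restrictions are necessary. A proper algorithm must make a number of errors exponential in $k$, whatever its running time (Theorem 15). An algorithm that is both proper and conservative has no error bound at all, even for one fixed target with five terminals (Theorem 16). In particular, the error bound printed in [14] cannot hold for *IA*.

Both algorithms rest on a reconstruction theorem (Theorem 9). Once the Parikh vectors of the examples span those of the target language, the examples yield a grammar for it by linear programming and linear algebra, with no search over rule lengths. At most $k$ examples are needed for this.

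## 2. Definitions

### 2.1. Basic definitions and notations

The empty string is $\lambda$, and $|w|$ is the length of $w$. For a set $R$ of strings, $\mathrm{alph}(R)$ is the set of letters occurring in $R$. The set of all suffixes of its strings, including $\lambda$ and the strings themselves, is $\mathrm{Suf}(R)$.

The *Parikh vector* $\psi(w)$ lists the number of occurrences of each letter in $w$. We write $\mathrm{span}(R)$ for the rational vector space spanned by $\{\psi(w):w\in R\}$, and $\mathrm{rank}(R)$ for its dimension. We say that $R$ *spans* a language $L$ if $R\subseteq L$ and $\mathrm{span}(R)=\mathrm{span}(L)$.

A *weight* on an alphabet is a map from the alphabet to $\mathbb Q$, extended additively to strings.

A *very simple grammar* $G=(V,\Sigma,P,S)$ has exactly one rule
$$X_a\to a\,\alpha_a\qquad(X_a\in V,\ \alpha_a\in V^*)$$
for each $a\in\Sigma$, and no other rules. As in [14], its size is $\sum_a(|\alpha_a|+3)$. We assume that grammars are *reduced*: every nonterminal occurs in the derivation of some string of $L(G)$. Then $\Sigma=\mathrm{alph}(L(G))$, and every nonterminal is $X_a$ for some $a$.

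Derivations are leftmost. The nonterminal part of a sentential form is its *stack*. Reading $a$ requires a stack $X_a\delta$ and replaces it by $\alpha_a\delta$. Membership in $L(G)$ is therefore decidable in polynomial time.

### 2.2. Identification in the limit from positive data

A *positive presentation* of $L$ is a sequence $w_1,w_2,\dots$ whose set of entries is $L$. Put $R_i=\{w_1,\dots,w_i\}$. A deterministic algorithm outputs a conjecture $H_i$ after reading $w_i$. The initial conjecture $H_0$ denotes the empty language.

The algorithm *identifies* very simple grammars if, for every very simple grammar $G_*$ and every positive presentation of $L(G_*)$, all but finitely many $H_i$ are one and the same very simple grammar equivalent to $G_*$. We also use the following terms.

- Step $i$ is an *(implicit) error of prediction* if $w_i\notin L(H_{i-1})$.
- The algorithm is *consistent* if $R_i\subseteq L(H_i)$ for all $i$.
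- It is *conservative* [1] if $H_i=H_{i-1}$ whenever $R_i\subseteq L(H_{i-1})$.
- Its *update time* is the time between reading $w_i$ and writing $H_i$.

Throughout, $k$ and $n$ are the number of terminals and the size of the target, and $N=|w_1|+\dots+|w_i|$. Our algorithms are given neither the alphabet nor $n$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Very simple grammars and their spanning sets

### 3.1. Basic properties

Fix a very simple grammar $G=(V,\Sigma,P,S)$ of size $n$ with $k$ terminals. The first lemma is the backward determinism of [14, Lemma 6].

**Lemma 1.** *For each $y\in\mathrm{Suf}(L(G))$ there is exactly one $\gamma(y)\in V^*$ with $\gamma(y)\Rightarrow^*y$. If $ay\in\mathrm{Suf}(L(G))$, then $\gamma(ay)=X_a\delta$ and $\gamma(y)=\alpha_a\delta$ for some $\delta\in V^*$.*

**Proof.** If $xy\in L(G)$, the stack after reading $x$ derives $y$. Only $\lambda$ derives $\lambda$. A stack deriving $ay$ has the form $X_a\delta$ with $\alpha_a\delta\Rightarrow^*y$. Uniqueness follows by induction on the length. □

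For a weight $\varphi$ on $V$, define a weight on $\Sigma$ by $\mu_\varphi(a)=\varphi(X_a)-\varphi(\alpha_a)$. Summing along a derivation shows that, for $\gamma\in V^*$ and $y\in\Sigma^*$,
$$\gamma\Rightarrow^*y\quad\text{implies}\quad\mu_\varphi(y)=\varphi(\gamma).\tag{1}$$
In particular, the linear map $\varphi\mapsto\mu_\varphi$ is injective.

**Lemma 2.**

(i) $\mathrm{rank}(L(G))=k-|V|+1$.

(ii) *If $R$ spans $L(G)$, then $\mathrm{alph}(R)=\Sigma$, and the weights on $\Sigma$ that are constant on $R$ are exactly the $\mu_\varphi$. They form a space of dimension $|V|$.*

**Proof.** By (1), $\mu_\varphi$ has the constant value $\varphi(S)$ on $L(G)$. Conversely, let $\mu$ be constant on $L(G)$. All terminal strings derived from a nonterminal $A$ occur in a common context in $L(G)$, so they have a common weight $\varphi(A)$. The rule for $a$ gives $\varphi(X_a)=\mu(a)+\varphi(\alpha_a)$, so $\mu=\mu_\varphi$.

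Thus the weights vanishing on $L(G)$ are the $\mu_\varphi$ with $\varphi(S)=0$. They form a space of dimension $|V|-1$, which proves (i).

For (ii), sets with equal spans use the same letters. Suppose that $\mu$ has the constant value $c$ on $R$, and take $\varphi$ with $\varphi(S)=c$. Then $\mu-\mu_\varphi$ vanishes on $R$, hence on $L(G)$. So $\mu$ is constant on $L(G)$, and the first paragraph applies. □

The *norm* $\nu(A)$ is the length of a shortest terminal string derived from $A$. We have
$$\nu(A)=\min\{1+\nu(\alpha_a):X_a=A\}.$$
Hence $\mu_\nu(a)\le1$ for all $a$, and each $A$ has a letter $c_A$ with $X_{c_A}=A$ and $\mu_\nu(c_A)=1$. Choose one such letter for each $A$, in any way, and call it the *pivot* of $A$.

Define a homomorphism $\theta:V^*\to\Sigma^*$ by
$$\theta(A)=c_A\,\theta(\alpha_{c_A}).$$
The recursion is well founded because $\nu(\alpha_{c_A})=\nu(A)-1$. It gives the following properties.

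- **(P1)** $A\Rightarrow^*\theta(A)$. The string $\theta(A)$ consists of $\nu(A)$ pivots and begins with $c_A$.
- **(P2)** Every suffix of a string in $\theta(V^*)$ belongs to $\theta(V^*)$.

For (P2), note that deleting the first letter of $\theta(A\delta)$ leaves $\theta(\alpha_{c_A}\delta)$.

Let $\tau=\max_A\nu(A)$, the thickness of $G$ (cf. [13]).

**Lemma 3.** *$L(G)$ is spanned by a set of at most $k$ strings, each of length at most $n\tau$.*

**Proof.** For each $A$, take a partial derivation tree consisting of a path from $S$ to $A$ with no repeated nonterminal, together with the children of its inner nodes. Expand each nonterminal $B$ off the path to $\theta(B)$. The yield is $u_AAv_A$, with $u_S=v_S=\lambda$. Let
$$T=\{u_{X_a}\,a\,\theta(\alpha_a)\,v_{X_a}:a\in\Sigma\}\subseteq L(G).$$
The rules on the path to $X_a$ and the rule for $a$ are all distinct. So each string in $T$ has length at most $\sum_b(1+\tau|\alpha_b|)\le n\tau$.

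Let a weight $\mu$ vanish on $T$, and put $\varphi(A)=\mu(\theta(A))$. Comparing the strings for $a$ and for $c_{X_a}$ gives $\mu(a)+\varphi(\alpha_a)=\varphi(X_a)$. Also $\varphi(S)=0$, since $\theta(S)\in T$. By (1), $\mu$ vanishes on $L(G)$. Hence $T$ spans $L(G)$. □

### 3.2. Finding a very simple grammar from a spanning set

In Steps 1–4 we assume that a finite set $R$ spans $L(G)$. The computations use only $R$. The grammar $G$ appears only in their analysis.

Let $\ell$ be the maximum length of a string in $R$. For each $a\in\Sigma=\mathrm{alph}(R)$, fix a suffix $y_a=ay'_a\in\mathrm{Suf}(R)$. By Lemma 1, both $\nu(X_a)$ and $\nu(\alpha_a)$ are at most $\ell$.

**Step 1: Computing the norms of the stacks.** Solve the following linear program in the unknowns $\mu(a)$:
$$\text{maximize }\sum_{y\in\mathrm{Suf}(R)}\mu(y)\quad\text{subject to}\quad\mu(a)\le1\ \ (a\in\Sigma),\qquad\mu(w)=\mu(w')\ \ (w,w'\in R).$$

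**Lemma 4.** *The unique optimal solution is $\mu_\nu$.*

**Proof.** The weight $\mu_\nu$ is feasible. By Lemma 2, every feasible solution is some $\mu_\varphi$. If $x$ is a shortest terminal string derived from $A$, then $\varphi(A)=\mu_\varphi(x)\le|x|=\nu(A)$.

By (1), the objective equals $\sum_y\varphi(\gamma(y))$. Each $\varphi(A)$ has a positive coefficient in this sum, because $A=X_a$ occurs in $\gamma(y_a)$ for some $a$. So the maximum is attained exactly at $\varphi=\nu$. □

From now on $\mu=\mu_\nu$. Its values on letters are integers of absolute value at most $\ell$, and $\mu(y)=\nu(\gamma(y))$ for $y\in\mathrm{Suf}(R)$.

**Step 2: Computing the left-hand sides.** We refine weights so that they record the order of letters. Let $\mathbb F=\mathbb Q(t)$ be the field of rational functions in $t$. Extend maps $q:\Sigma\to\mathbb F$ and $\xi:V\to\mathbb F$ to strings by $q[\lambda]=\xi[\lambda]=0$ and
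$$q[ay]=q(a)+t^{\mu(a)}q[y],\qquad\xi[A\delta]=\xi(A)+t^{\nu(A)}\xi[\delta].$$
Given $\xi$, put
$$q_\xi(a)=\xi(X_a)-t^{\mu(a)}\xi[\alpha_a].$$
Since $\nu(X_a)=\mu(a)+\nu(\alpha_a)$, we have $\xi[X_a\delta]=q_\xi(a)+t^{\mu(a)}\xi[\alpha_a\delta]$. Induction on $|y|$ now gives the analogue of (1):
$$\gamma\Rightarrow^*y\quad\text{implies}\quad q_\xi[y]=\xi[\gamma].\tag{2}$$

The next lemma is the central point. Our hypothesis on $R$ concerns only letter counts, but it also controls these order-sensitive weights.

**Lemma 5.** *The value $q[w]$ is the same for all $w\in R$ if and only if $q=q_\xi$ for some $\xi:V\to\mathbb F$.*

**Proof.** Fix $w_0\in R$. The equations $q[w]-q[w_0]=0$, for $w\in R$, are linear in the unknowns $q(a)$. Their matrix $M(t)$ has Laurent polynomials as entries, and the rows of $M(1)$ are the vectors $\psi(w)-\psi(w_0)$. By Lemma 2(ii), $M(1)$ has rank $k-|V|$.

A minor that is nonzero at $t=1$ is nonzero in $\mathbb F$. So the kernel of $M(t)$ has dimension at most $|V|$ over $\mathbb F$.

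By (2), every $q_\xi$ lies in this kernel. The map $\xi\mapsto q_\xi$ is $\mathbb F$-linear, and it is injective because $\xi(A)=q_\xi[\theta(A)]$. Its image therefore has dimension $|V|$ and is the whole kernel. □

Let $U$ be the rational vector space of all $q$ such that:

- **(U1)** each $q(a)$ is a rational linear combination of $t^{-\ell},\dots,t^{\ell}$;
- **(U2)** $q[w]$ is the same for all $w\in R$;
- **(U3)** $q[y]$ is a polynomial in $t$ for every $y\in\mathrm{Suf}(R)$.

Conditions (U2) and (U3) are polynomially many linear equations over $\mathbb Q$ in the $k(2\ell+1)$ coefficients allowed by (U1). Compute a basis of $U$.

**Lemma 6.**

(i) *If each $\xi(A)$ is a polynomial of degree less than $\nu(A)$, then $q_\xi\in U$.*

(ii) *$X_a=X_b$ if and only if $q[y_a]$ and $q[y_b]$ have the same constant term for every $q\in U$.*

**Proof.** (i) Each $\xi[\alpha]$ is zero or a polynomial of degree less than $\nu(\alpha)$. So the exponents in $q_\xi(a)$ lie between $\min\{0,\mu(a)\}$ and $\nu(X_a)-1$, which gives (U1). Conditions (U2) and (U3) follow from (2).

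(ii) Let $q\in U$. By Lemma 5, $q=q_\xi$ for some $\xi$. Writing $\gamma(y_a)=X_a\delta$, we have
$$q[y_a]=\xi(X_a)+t^{\nu(X_a)}\xi[\delta].$$
Suppose that some value of $\xi$ has a pole at $0$. Choose $a$ so that the pole of $\xi(X_a)$ has the largest order. The function $\xi[\delta]$ has no pole of larger order, and $\nu(X_a)\ge1$. So the second summand cannot cancel the pole of the first, contrary to (U3).

Thus no value of $\xi$ has a pole at $0$, and the constant term of $q[y_a]$ is the value of $\xi(X_a)$ at $0$. It depends only on $X_a$.

Conversely, if $X_a\ne X_b$, let $\xi$ be $1$ on $X_a$ and $0$ elsewhere. Then $q_\xi\in U$ by (i), and the two constant terms are $1$ and $0$. □

It suffices to test (ii) on a basis of $U$. Naming each nonterminal $A$ by the set $\{a:X_a=A\}$, we now know $V$ and the map $a\mapsto X_a$. We also know $S$, which is $X_a$ for the first letter $a$ of any string in $R$.

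**Step 3: Computing shortest completions.** For each $A$, choose a pivot $c_A$ with $X_{c_A}=A$ and $\mu(c_A)=1$. From now on $\theta$ refers to this choice. For $y\in\mathrm{Suf}(R)$, put
$$z(y)=\theta(\gamma(y)).$$
We compute these strings without knowing $\theta$ or $\gamma$.

Number the nonterminals by a bijection $\iota:V\to\{1,\dots,|V|\}$. Encode strings of pivots injectively by
$$\mathrm{code}(c_{A_1}\cdots c_{A_h})=\sum_{j=1}^h\iota(A_j)\,t^{j-1}.$$

**Lemma 7.** *Some $q\in U$ satisfies $q(c_A)=\iota(A)$ for all $A$. Every such $q$ satisfies $q[y]=\mathrm{code}(z(y))$ for all $y\in\mathrm{Suf}(R)$.*

**Proof.** Put $\xi(A)=\mathrm{code}(\theta(A))$. By (P1), $\xi[\alpha]=\mathrm{code}(\theta(\alpha))$ for all $\alpha\in V^*$. The definition of $\theta$ gives $\xi(A)=\iota(A)+t\,\xi[\alpha_{c_A}]$, that is, $q_\xi(c_A)=\iota(A)$. Lemma 6(i) gives $q_\xi\in U$.

Now take any $q\in U$ with these values. The stack $\gamma(y)$ derives both $y$ and $z(y)$, so Lemma 5 and (2) give $q[y]=q[z(y)]$. Every pivot has weight $1$ under $\mu$, so $q[z(y)]=\mathrm{code}(z(y))$. □

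Thus one more rational linear system gives a suitable $q$, and each $z(y)$ can be read from the coefficients of $q[y]$.

**Step 4: Computing the right-hand sides.** We maintain a positive integer $d(A)$ for each $A\in V$. Initially $d(S)=\mu(w)$ for any $w\in R$, and $d(A)=1$ for $A\ne S$. Let $\theta_d$ be the homomorphism that sends $A$ to the prefix of length $d(A)$ of $z(y_{c_A})$.

Call a letter $a$ *settled* if there are $\beta_a\in V^*$ and $v\in\Sigma^*$ with
$$z(y_a)=\theta_d(X_a)\,v,\qquad z(y'_a)=\theta_d(\beta_a)\,v.\tag{3}$$
The first equation determines $v$. The strings $\theta_d(A)$ begin with distinct letters, so $\beta_a$, if it exists, is found by one scan from left to right.

While some letter $a$ is not settled, increase $d(X_a)$ by one. When all letters are settled for the current $d$, let $G'$ be the grammar with start symbol $S$ and rules $X_a\to a\beta_a$.

**Lemma 8.** *The loop stops after at most $k\ell$ increments, and $L(G')=L(G)$.*

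**Proof.** Initially $d(A)\le\nu(A)$ for all $A$, with equality at $S$. We show that the loop preserves this.

Suppose that $d\le\nu$. Since $z(y_{c_A})$ begins with $\theta(A)$, the string $\theta_d(A)$ is a nonempty prefix of $\theta(A)$. It follows by induction on length that $\theta(V^*)\subseteq\theta_d(V^*)$. Indeed, a nonempty string of $\theta(V^*)$ begins with some $\theta_d(A)$, and the rest lies in $\theta(V^*)$ by (P2).

By Lemma 1, for each $a$ there is $\delta$ with
$$z(y_a)=\theta(X_a)\theta(\delta),\qquad z(y'_a)=\theta(\alpha_a)\theta(\delta).\tag{4}$$
If $d(X_a)=\nu(X_a)$, then $a$ is settled, with $v=\theta(\delta)$. So the loop increases $d(X_a)$ only when it is below $\nu(X_a)$. This proves the invariant and the bound on the number of increments.

For the final $d$, write $\theta(A)=\theta_d(A)\rho_A$. Comparing (3) with (4) gives $v=\rho_{X_a}\theta(\delta)$, and then
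$$\theta(\alpha_a)=\theta_d(\beta_a)\rho_{X_a}.\tag{5}$$

For a stack $\eta$ of $G$ and a stack $\eta'$ of $G'$, write $\eta\sim\eta'$ if $\theta(\eta)=\theta_d(\eta')$. We have $S\sim S$. Related stacks are both empty or begin with the same nonterminal, because the pivots are distinct. If $X_a\eta\sim X_a\eta'$, then $\theta_d(\eta')=\rho_{X_a}\theta(\eta)$, and (5) gives
$$\theta(\alpha_a\eta)=\theta_d(\beta_a)\rho_{X_a}\theta(\eta)=\theta_d(\beta_a\eta').$$
So from related stacks the two grammars can read the same letters, and they reach related stacks. Hence they generate the same strings. □

**Procedure Recover$(R)$.** Given any nonempty finite set $R$ of nonempty strings, run Steps 1–4 over $\mathrm{alph}(R)$, making all choices deterministically. Return *fail* in any of the following cases, none of which occurs when $R$ spans a very simple language:

- the linear program has no optimum, or the solution found is not integral with all $|\mu(a)|\le\ell$;
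- a pivot, or the map $q$ of Step 3, does not exist;
- some $q[y]$ is not a code, or some $z(y_{c_A})$ does not begin with $c_A$;
- some $d(A)$ lies outside the range $1,\dots,|z(y_{c_A})|$.

Finally, check that $R\subseteq L(G')$ and that $\mathrm{rank}(R)=|\mathrm{alph}(R)|-|V|+1$. Return $G'$ if both hold, and *fail* otherwise.

**Theorem 9.** *A finite set $R$ spans at most one very simple language. Recover$(R)$ returns a very simple grammar for that language if it exists, and fails otherwise. Its running time is polynomial in the total length of $R$, uniformly over all alphabets.*

**Proof.** If $R$ spans $L(G)$, then Lemmas 2 and 4–8 show that the procedure returns a grammar equivalent to $G$. This holds for every such $G$, while the output depends only on $R$. Uniqueness follows.

Conversely, suppose that $G'$ is returned. Every nonterminal of $G'$ has a rule, and every rule is used in deriving $R$. So $G'$ is reduced. By Lemma 2(i) and the final check, $R$ spans $L(G')$.

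Both $|\mathrm{alph}(R)|$ and $\ell$ are at most the total length of $R$. Once Step 1 has passed its check, all exponents of $t$ have absolute value at most $\ell^2+\ell$. So the linear program and the linear systems have polynomial size, and they are solvable in polynomial time [11]. The strings $z(y)$ have polynomial length, which also bounds the work in Step 4. □

## 4. Identifying very simple grammars from positive data

### 4.1. Identification algorithm: *SA*

For a finite set $R$, let
$$\mathrm{Lin}(R)=\{w\ne\lambda:\psi(w)\in\mathrm{span}(R)\}.$$
This language is represented by $\mathrm{alph}(R)$ together with a system of homogeneous linear equations on letter counts. Computing the system and testing membership take polynomial time.

The *span algorithm SA* processes the example $w_i$ as follows.

> 1. If $w_i\in L(H_{i-1})$, put $H_i=H_{i-1}$.
> 2. Otherwise run Recover$(R_i)$. If it returns a grammar, let $H_i$ be that grammar. If it fails, let $H_i$ represent $\mathrm{Lin}(R_i)$.

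By construction and Theorem 9,
$$R_i\subseteq L(H_i)\subseteq\mathrm{Lin}(R_i)\quad\text{for all }i.\tag{6}$$
Thus *SA* is consistent and conservative.

### 4.2. Time complexity analysis

Let $L_*=L(G_*)$ be the target language, and let $r=\mathrm{rank}(L_*)\le k$.

**Lemma 10.** *SA makes at most $2r-1$ errors of prediction.*

**Proof.** Let $j<i$ be consecutive error steps with $\mathrm{rank}(R_j)=\mathrm{rank}(R_i)$. Then $w_i\in\mathrm{Lin}(R_j)$ but $w_i\notin L(H_j)$. So Recover succeeded at step $j$, and $R_j$ spans $L(H_j)$.

Any very simple language spanned by $R_i$ is also spanned by $R_j$. By Theorem 9 it would equal $L(H_j)$, which does not contain $w_i$. So Recover fails at step $i$.

If three errors occurred at the same rank, Recover would both succeed and fail at the middle one. Hence each of the ranks $1,\dots,r-1$ accounts for at most two errors. At an error step of rank $r$, the data span $L_*$, so Recover returns a correct grammar and no error follows. □

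**Theorem 11.** *The algorithm SA identifies very simple grammars in the limit from positive data. It has the following properties.*

(i) *It is consistent and conservative.*

(ii) *Its update time is $N^{O(1)}$, uniformly over all alphabets.*

(iii) *It makes at most $2r-1\le2k-1$ errors of prediction.*

(iv) *It converges as soon as the data span the target language. In particular, there is a set of at most $k$ strings, each of length at most $n\tau$, whose presence in the data guarantees convergence.*

**Proof.** Part (i) was noted above, and (iii) is Lemma 10. An update consists of one membership test, at most one call of Recover, and Gaussian elimination. So (ii) follows from Theorem 9.

In every positive presentation there is a first step $i$ with $\mathrm{rank}(R_i)=r$. Then $w_i\notin\mathrm{Lin}(R_{i-1})$, so by (6) this step is an error. By Theorem 9, $H_i$ is a very simple grammar for $L_*$, and it is never changed. This proves identification and, with Lemma 3, part (iv). □

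**Corollary 12.** *Very simple grammars can be learned with at most $2k$ equivalence queries answered by positive counterexamples, in time polynomial in the total length of the counterexamples. Each query is a very simple grammar or a linear system as above, and every incorrect query has a positive counterexample.*

**Proof.** Submit the conjectures of *SA* and feed it the counterexamples. If a conjecture contains $L_*$, then *SA* keeps it on every continuation of the data to a presentation of $L_*$. By Theorem 11 it is then correct. Lemma 10 bounds the number of incorrect queries. □

**Note 1.** Every identification algorithm makes at least $k-1$ errors on some target with $k$ terminals, whatever conjectures it uses. Consider the very simple languages $\{a_1,\dots,a_j\}^*e$ for $j=0,\dots,k-1$. Present each in turn until the conjecture denotes it, and then give an example containing the next letter.

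**Note 2.** Parts (i)–(iii) can be achieved with one equation in place of a system. Every conjecture then denotes a deterministic context-free language.

To see this, let $R$ have total length $N$ and use $j$ letters. A very simple grammar over $\mathrm{alph}(R)$ that generates all of $R$ has $|\alpha_a|<N$ for every $a$. So its size is at most $j(N+2)$. If its nonterminals are listed by increasing norm, the first has norm $1$, and each norm is at most $N$ times the preceding one. By Lemma 3, its language is spanned by strings of length at most $\Lambda=j(N+2)N^j$.

Compute integer-valued weights $\mu_1,\dots,\mu_m$ forming a basis of the weights on $\mathrm{alph}(R)$ that vanish on $R$. Let $D$ bound their absolute values on letters, and put
$$E(R)=\Big\{w\in\mathrm{alph}(R)^+:\ \sum_{h=1}^m(2\Lambda D+1)^h\mu_h(w)=0\Big\}.$$
The coefficients have polynomially many bits. We have $\mathrm{Lin}(R)\subseteq E(R)$, and the two languages agree on strings of length at most $\Lambda$. Hence any very simple language $L$ with $R\subseteq L\subseteq E(R)$ is spanned by $R$.

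Now use $E(R_i)$ in place of $\mathrm{Lin}(R_i)$ in *SA*. The proof of Lemma 10 is unchanged. If the last error occurs at step $i$, then $L_*\subseteq L(H_i)\subseteq E(R_i)$. So $R_i$ spans $L_*$, and $H_i$ is a correct grammar.

### 4.3. A proper identification algorithm: *PA*

A *shape* on $\Sigma$ is an integer-valued weight $s$ with $s(a)\ge-1$ for every letter $a$. It *fits* a string $w$ if
$$s(w)=-1\quad\text{and}\quad s(u)\ge0\text{ for every proper prefix }u\text{ of }w.\tag{7}$$
We regard (7) as a list of linear inequalities in $s$, counting the equation as two inequalities.

The grammar $G_s$ with rules $S\to aS^{s(a)+1}$ is very simple, and it generates exactly the strings over $\Sigma$ that $s$ fits. The *shape of* a very simple grammar is given by $s(a)=|\alpha_a|-1$. It fits every string the grammar generates, because the stack after reading $u$ has length $1+s(u)$.

When Recover does not supply a consistent grammar, *PA* conjectures $G_s$ for a shape $s$ that is central among the remaining candidates. This is the centerpoint method of integer optimization [3]. We use Barvinok's algorithm [2], which counts the integer points of a rational polytope in $\mathbb R^j$, given by inequalities of total bit length $b$, in time $b^{\kappa(j)}$ for a function $\kappa$ of the dimension alone.

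**Lemma 13.** *Let $Z\ne\emptyset$ be the set of integer points of $[-1,M]^j$ that satisfy a list of integer linear inequalities. Let $b$ be the bit length of this description. In time $b^{\kappa'(j)}$, for some function $\kappa'$, one can find $s\in Z$ such that every linear inequality violated by $s$ is violated by at least $2^{-j-1}|Z|$ points of $Z$.*

**Proof.** For $s\in Z$, let $c(s)$ be the number of $u\in Z$ with $2s-u\in Z$. Two points of $Z$ have their midpoint in $Z$ exactly when they are congruent modulo $2$. There are $2^j$ residue classes, so the Cauchy–Schwarz inequality gives $\sum_{s\in Z}c(s)\ge2^{-j}|Z|^2$. The average of $c$ over $Z$ is therefore at least $2^{-j}|Z|$.

For a box $Q$, Barvinok's algorithm computes $|Z\cap Q|$. It also computes $\sum_{s\in Z\cap Q}c(s)$, by counting pairs $(s,u)$ in dimension $2j$. Start with $Q=[-1,M]^j$. Repeatedly split the integer points of $Q$ into two halves along a coordinate, and keep a half that meets $Z$ and on which the average of $c$ does not decrease. After $O(j\log(M+2))$ splits, one point $s\in Z$ remains, and $c(s)\ge2^{-j}|Z|$.

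An inequality violated by $s$ is violated by $u$ or by $2s-u$. It is therefore violated by at least half of the points counted by $c(s)$. □

The algorithm *PA* maintains a set $T$ of examples, a list $C$ of inequalities, and a bound $M$. Initially $T$ and $C$ are empty and $M=2$. Let $Z$ denote the set of shapes on the letters seen so far that have values at most $M$ and satisfy $C$. To *cut* $s$ by a string $w$ that it does not fit is to add to $C$ one inequality of (7) that $s$ violates.

On reading $w_i$, *PA* does the following.

> 1. If $H_{i-1}=G_s$ was produced by instruction 4, and $w_i$ has no new letter, and $s$ does not fit $w_i$, then cut $s$ by $w_i$.
> 2. If $\psi(w_i)\notin\mathrm{span}(T)$, add $w_i$ to $T$.
> 3. If Recover$(T)$ returns a grammar that generates all of $R_i$, output that grammar.
> 4. Otherwise repeat the following until a grammar is output.
>    - If $Z=\emptyset$, replace $M$ by $M^2$.
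>    - If $Z\neq\emptyset$, choose $s\in Z$ by Lemma 13. If $s$ fits all of $R_i$, output $G_s$. If not, cut $s$ by a string of $R_i$.

**Theorem 14.** *PA is proper and consistent, and it identifies very simple grammars in the limit from positive data. It makes $O(k2^k\log n)$ errors of prediction. Its update time is $f(k)N^{O(1)}$ for a function $f$ of $k$ alone. It converges as soon as the data span the target language.*

**Proof.** Restrict the shape of $G_*$ to the letters seen so far. It satisfies $C$. Its values are at most $m=\min\{n,N\}$, since each nonterminal of $\alpha_a$ yields at least one letter in any example containing $a$. Thus $Z\ne\emptyset$ whenever $M\ge m$, and we always have $M\le\max\{2,m^2\}$.

While $M$ and the number $j$ of letters stay fixed, each cut removes at least a fraction $2^{-j-1}$ of $Z$. This includes cuts made by instruction 1, because $Z$ has not changed since $s$ was chosen. As $|Z|\le(M+2)^j$, there are at most $2^{j+1}j\ln(M+2)+1$ such cuts. Summing over $j\le k$ and over $M=2,4,16,\dots$, the total number of cuts made up to any step is
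$$O(k2^k\log(m+1)).\tag{8}$$
In particular, instruction 4 terminates. Every output is a very simple grammar generating all of $R_i$.

Once the data span $L_*$, so does $T$, and $T$ no longer changes. By Theorem 9, instruction 3 then outputs the same correct grammar forever.

At most $k$ errors occur on examples with a new letter. A grammar from instruction 3 causes at most one error for each value of $T$, since afterwards it fails the test against $R_i$. This accounts for at most $k$ further errors. Every other error causes a cut, so (8) gives the error bound.

By (8), the description of $Z$ has bit length $O(k^22^k\log^2(N+1))$, and instruction 4 is repeated $O(k2^k\log(N+1))$ times. For every positive integer $c$ and every $x\ge1$ we have $(\ln x)^c\le c!\,x$. So all emptiness tests and calls of Lemma 13 in one update take time at most $f_0(k)N$, for some function $f_0$. The remaining work is polynomial in $N$ for each repetition. □

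### 4.4. Lower bounds for proper algorithms

Neither of the following theorems makes any assumption on running time. The first proof adapts the adversary of Basu and Oertel [3, Theorem 11], realizing its cuts by positive examples.

**Theorem 15.** *Let $k\ge5$ and $n\ge10k$. Every proper algorithm makes at least*
$$\binom{k-3}{\lfloor(k-3)/2\rfloor}\,\lfloor\log_2(n/2)\rfloor=\Omega(2^kk^{-1/2}\log n)$$
*errors on some positive presentation of some very simple grammar with $k$ terminals and size at most $n$.*

**Proof.** Put $m=k-3$, $h=\lfloor m/2\rfloor$, $p=\lfloor\log_2(n/2)\rfloor$ and $M=2^p-1$. Use the letters $a,b,e,x_1,\dots,x_m$. For an $h$-element set $I\subseteq\{1,\dots,m\}$ and $0\le i\le M$, define a shape $s=s_{I,i}$ by
$$s(e)=-1,\quad s(a)=i,\quad s(b)=M-i,\quad s(x_l)=\begin{cases}1&l\in I,\\0&l\notin I.\end{cases}$$
The grammar $G_s$ has size $M+h-1+4k\le n$.

Let $\hat x_l$ be the concatenation of $x_1,\dots,x_m$ with $x_l$ omitted. First present the strings
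$$e,\quad abe^{M+1},\quad bae^{M+1},\quad x_l\hat x_le^{h+1},\quad\hat x_le^{h-1}x_le^2\qquad(1\le l\le m).$$
Every $s_{I,i}$ fits them. Conversely, suppose that $s$ fits them. The first three force $s(e)=-1$, $s(a),s(b)\ge0$ and $s(a)+s(b)=M$. The fourth family forces $s(x_l)\ge0$ and $\sum_ls(x_l)=h$. The fifth forces $h-s(x_l)\ge h-1$. So $s$ is some $s_{I,i}$.

For an $h$-element set $J$ and $0\le j\le M+1$, put
$$W(J,j)=\Big(\prod_{l\notin J}x_l\Big)^{M+1}a\,e^j\,b\,\Big(\prod_{l\in J}x_l\Big)^{M+1}e^{(M+1)(h+1)-j}.$$
Its weight under every $s_{I,i}$ is $-1$. The only condition of (7) that needs checking is at the end of $e^j$, where it reads $(M+1)|I\setminus J|+i-j\ge0$. So $s_{I,i}$ fits $W(J,j)$ exactly when $I\ne J$ or $i\ge j$. Exchanging $a$ and $b$ gives a string $W'(J,j)$, which $s_{I,i}$ fits exactly when $I\ne J$ or $i\le M-j$.

Call $(I,i)$ *alive* if $s_{I,i}$ fits all strings presented so far. For each $I$, the alive values of $i$ will form an interval, initially of $2^p$ integers. In each round, inspect the current conjecture.

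- If it misses an earlier example, present that example again.
- Otherwise its shape on our $k$ letters is $s_{I,i}$ for an alive pair. Present $W(I,i+1)$ or $W'(I,M-i+1)$, whichever leaves more pairs alive.

Each round causes an error. It changes at most one interval, and an interval of $L$ integers keeps at least $\lfloor L/2\rfloor$ of them. After $\binom mhp$ rounds, some interval has been changed at most $p$ times, so some pair $(I,i)$ is still alive. Continue with a presentation of $L(G_{s_{I,i}})$. □

With $n=10k$, the bound is $2^{\Omega(n)}$. So no proper algorithm has an error bound that is polynomial uniformly in the alphabet. For each fixed $k\ge5$, Theorems 14 and 15 show that the optimal number of errors of a proper algorithm is $\Theta(\log n)$.

**Theorem 16.** *Suppose that a proper and conservative algorithm identifies very simple grammars. For every $p$, it makes at least $p$ errors on some positive presentation of the very simple language $K=c\{a,b,e\}^*d$.*

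**Proof.** The language $K$ is generated by $S\to cA$ and $A\to aA\mid bA\mid eA\mid d$.

Let $M=6\cdot4^p$. For $0\le i\le M$, let $s_i$ give $a,b,e$ the values $i,M-i,-1$, and put $K_i=c\,L(G_{s_i})\,d$. This is a proper subset of $K$. It is very simple: add the rules $S'\to cSD$ and $D\to d$ to $G_{s_i}$, with new start symbol $S'$.

First present $ced$, $cabe^{M+1}d$ and $cbae^{M+1}d$, which lie in every $K_i$. We maintain a nonempty interval of indices $i$ such that $K_i$ contains all the data. If the current conjecture $H$ misses an earlier example, repeat that example.

Otherwise let $s$ be the shape of $H$. Since $s$ fits $ced$, we have $s(d)=-1$, and $(s(c),s(e))$ is $(0,0)$ or $(1,-1)$.

In the first case, the other two initial examples force $s(a)=s(b)=0$. The rules for $c,a,b,e$ then each have exactly one nonterminal on the right. The factors $ce,ca,cb,ab,ba,ee,ed$ of the examples show that
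$$\alpha_c=\alpha_a=\alpha_b=\alpha_e=X_a=X_b=X_e=X_d.$$
Thus $L(H)\supseteq K$. A conservative algorithm would keep $H$ on every continuation to a presentation of a remaining $K_i$, and would not identify $K_i$. So this case is impossible.

In the second case $s(a)+s(b)=M$. Put $x=s(a)$, and consider two strings.

- If $j=x+2\le M$, the string $cae^jbe^{M+1-j}d$ belongs to $K_i$ for all $i\ge x+2$.
- If $j=M-x+2\le M$, the string $cbe^jae^{M+1-j}d$ belongs to $K_i$ for all $i\le x-2$.

Neither string is in $L(H)$, since its prefix ending with $e^j$ has weight $-1$. If the interval has $L\ge6$ elements, one of the two strings exists and keeps at least $(L-3)/2\ge L/4$ of them. Present that string.

By the choice of $M$, this can be continued for $p$ rounds, each of which is an error. All examples lie in $K$, so the data extend to a presentation of $K$. □

**Note 3.** The algorithm *IA* is proper and conservative, so Theorem 17 and Lemma 18 of [14] cannot both hold as printed. The proof of that lemma assumes that the conjectured rule lengths stay fixed when a new example leaves the solutions of the length equations unchanged. Such an example can still violate a prefix inequality in (7).

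## 5. An example run

Let the target have the rules
$$S\to aSBC,\qquad S\to eCB,\qquad B\to b,\qquad C\to c.$$
Its language is $\{a^iecb(bc)^i:i\ge0\}$, which has rank $2$. We run *SA*.

(1) Let $w_1=aaecbbcbc$. By Lemma 2, a grammar whose language has rank $1$ has one rule for each nonterminal. Being reduced, it is not recursive, and so it cannot use its first rule twice. Hence Recover fails. The conjecture $H_1$ says that the numbers of occurrences of $a,b,c,e$ are proportional to $(2,3,3,1)$.

(2) Let $w_2=aecbbc$. This is an error, and the data now span the target language.

In Step 1, the equality constraint is $\mu(a)+\mu(b)+\mu(c)=0$. The optimum is $\mu(a)=-2$ and $\mu(b)=\mu(c)=\mu(e)=1$.

In Step 2, condition (U2) reduces to $q[w_2]=q[ecb]$, that is,
$$q(a)=(1-t^{-2})\,q[ecb]-t\,q[bc].$$
Condition (U3) makes $q(b),q(c),q(e)$ polynomials. Take $y_a=w_2$, $y_e=ecbbc$, $y_b=bc$ and $y_c=c$. The constant terms of $q[y_a]$ and $q[y_e]$ both equal that of $q(e)$. The other two are independent of it and of each other. The nonterminals are therefore $S=\{a,e\}$, $B=\{b\}$ and $C=\{c\}$.

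In Step 3, the pivots are $e,b,c$. We find $z(w_2)=ecb$, and $z(y)=y$ for each suffix $y$ not containing $a$.

In Step 4, we start with $\theta_d(S)=ecb$, $\theta_d(B)=b$ and $\theta_d(C)=c$. All letters are already settled. For $a$, the two strings in (3) are $ecb$ and $ecb\cdot b\cdot c$, so $\beta_a=SBC$. For $e$, they are $ecb\cdot v$ and $c\cdot b\cdot v$ with $v=bc$, so $\beta_e=CB$. Finally, $\beta_b=\beta_c=\lambda$.

Thus $H_2$ is the target grammar, and it is kept from then on.

## 6. Discussion

### 6.1. Related works

The length equations on Parikh vectors, and the idea of charging errors to increases of their rank, are due to Yokomori [14]. His algorithm enumerates integer solutions of those equations. Ours leaves them unsolved until Theorem 9 applies. Conjecturing the linear span of the data is an instance of the closure algorithm, which Helmbold, Sloan and Warmuth [7] used for integer lattices and commutative languages.

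The closest later work is Yoshinaka's [16, 17], from which we take the term *shape*. The learner of [16] is consistent and conservative, but polynomial only for a fixed alphabet. The efficient learner of [17] is inconsistent. The latter paper also contains negative results. We did not have the full texts of [15] and [17] at hand, and we claim no priority for the failure of the error bound of [14] or for the qualitative content of Theorems 15 and 16. They are included to show that the restrictions in Theorems 11 and 14 are needed.

Shortest derivable strings are a standard tool for simple grammars, going back to Korenjak and Hopcroft [8]. The encoding in Step 2 is closely related to Saarela's method [10], which turns word equations with prescribed lengths into linear equations over $\mathbb Q(t)$. Its coefficients are specialized Fox derivatives [5]. The passage from commutative to noncommutative information in Lemma 5 was suggested by Stallings' theorem on homology and lower central series [12], although that theorem is not used. Here the lengths are unknown and are supplied by Step 1, and the solution space is decoded into a grammar.

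The centerpoint strategy, its bound on the number of cuts, and the adversary that treats parallel intervals separately are taken from Basu and Oertel [3].

### 6.2. Conclusions

Any spanning set of a very simple language yields a grammar for it in polynomial time. As a consequence, very simple grammars can be identified consistently and conservatively, with polynomial update time over arbitrary alphabets and fewer than $2k$ errors, provided that linear conditions on letter counts are allowed as intermediate conjectures. If only very simple grammars are allowed, the optimal number of errors is determined by Theorems 14 and 15 up to a factor $O(k^{3/2})$.

We have not optimized the exponent in Theorem 9 or the function $f$ in Theorem 14. We also do not know whether a similar reconstruction theorem holds for the right-unique simple grammars of [16], where a terminal no longer determines the left-hand side of its rule.

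## References

[1] D. Angluin, Inductive inference of formal languages from positive data, Inform. and Control 45 (1980) 117–135.

[2] A.I. Barvinok, A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, Math. Oper. Res. 19 (1994) 769–779.

[3] A. Basu, T. Oertel, Centerpoints: a link between optimization and convex geometry, SIAM J. Optim. 27 (2017) 866–889. Theorem numbering as in arXiv:1511.08609.

[4] R. Eyraud, J. Heinz, R. Yoshinaka, Efficiency in the identification in the limit learning paradigm, in: Topics in Grammatical Inference, Springer, 2016, pp. 25–46.

[5] R.H. Fox, Free differential calculus I, Ann. of Math. 57 (1953) 547–560.

[6] E.M. Gold, Language identification in the limit, Inform. and Control 10 (1967) 447–474.

[7] D. Helmbold, R. Sloan, M.K. Warmuth, Learning integer lattices, SIAM J. Comput. 21 (1992) 240–266.

[8] A. Korenjak, J.E. Hopcroft, Simple deterministic languages, Proc. 7th IEEE Symp. on Switching and Automata Theory, 1966, pp. 36–46.

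[9] L. Pitt, Inductive inference, DFAs, and computational complexity, in: Analogical and Inductive Inference, Lecture Notes in Artificial Intelligence, Vol. 397, Springer, 1989, pp. 18–44.

[10] A. Saarela, Systems of word equations, polynomials and linear algebra: a new approach, European J. Combin. 47 (2015) 1–14.

[11] A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.

[12] J. Stallings, Homology and central series of groups, J. Algebra 2 (1965) 170–181.

[13] M. Wakatsuki, E. Tomita, A fast algorithm for checking the inclusion for very simple deterministic pushdown automata, IEICE Trans. Inform. Systems E76-D (1993) 1224–1233.

[14] T. Yokomori, Polynomial-time identification of very simple grammars from positive data, Theoret. Comput. Sci. 298 (2003) 179–206.

[15] T. Yokomori, Erratum to "Polynomial-time identification of very simple grammars from positive data", Theoret. Comput. Sci. 377 (2007) 282–283.

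[16] R. Yoshinaka, Polynomial-time identification of an extension of very simple grammars from positive data, Proc. ICGI 2006, Lecture Notes in Artificial Intelligence, Vol. 4201, Springer, 2006, pp. 45–58.

[17] R. Yoshinaka, Learning efficiency of very simple grammars from positive data, Theoret. Comput. Sci. 410 (2009) 1807–1825.
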